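# Greedy Algorithms and Bayes Procedures – Convexity, Admissibility, and Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized boosting and Bayesian averaging both form mixtures of base hypotheses, and both can attain the minimax rate over the convex hull of the base class. The first solves a convex problem, while the second produces admissible estimators. We determine the cost of doing both at once. Consider the squared loss with Gaussian errors, $m$ observations and $N$ base hypotheses, where greedy minimization has risk of order $\rho=\sqrt{(\log N)/m}$. Among estimators that are exactly a posterior mean and exactly a convexly penalized least squares fit, the best worst-case rate is $\min\{\rho\sqrt{\log N},\rho^{4/5}\}$, up to a factor $m^{o(1)}$. The lower bound covers every prior and every convex penalty. Thus no admissible convex procedure attains the minimax rate in general, and for large base classes the loss is a power of $m$. For the upper bound we construct, for every design, a prior whose posterior mean is a convex procedure and stays close to the boosting fit on every label vector. For VC base classes it adaptively attains the same rate exponent as boosting.

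## 1. Introduction

Combining simple hypotheses into a weighted mixture is among the most successful strategies in supervised learning, and there are two standard ways of choosing the weights. Boosting (Freund and Schapire, 1997, Friedman et al., 2000) adds hypotheses greedily in order to minimize a convex criterion. Bayesian methods (e.g., Chipman et al., 2010) average over a posterior distribution. A convex criterion has no spurious local minima, and its minimizer depends stably on the data. A posterior mean under a proper prior is *admissible*: no other estimator is at least as good everywhere and better somewhere.

Mannor, Meir and Zhang (2003) proved that a regularized greedy algorithm is consistent, and that for the squared loss it adaptively attains nearly minimax rates. They pointed out that exact optimality is essentially reserved for Bayes procedures, and closed by asking how algorithms of their type are related to formal Bayes procedures. The familiar reading of a penalized fit as a posterior *mode* does not settle this question, because under squared loss the optimality properties belong to the posterior *mean*.

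We study the question in its exact form. Can a convex regularizer be chosen so that the resulting fit is a posterior mean, without spoiling the rate of convergence? We call such an estimator a *convex Bayes rule*. Suppose that the target lies in the convex hull of $N$ base hypotheses, where $\log N=m^a$ and $0<a<1$. We obtain the following worst-case rates, up to factors $m^{o(1)}$.

| Class of estimators | Best squared error |
|---|---|
| Convex rules, or Bayes rules (classical) | $m^{-(1-a)/2}$ |
| Convex Bayes rules, $a\le 1/6$ | $m^{-(1/2-a)}$ |
| Convex Bayes rules, $a\ge 1/6$ | $m^{-2(1-a)/5}$ |

The answer therefore depends on the size of the base class. For VC classes and dictionaries of polynomial size, a modified penalty makes boosting exactly Bayes and leaves the exponent of the rate unchanged. This requires no assumption on the correlations between base hypotheses. For large classes, convexity, admissibility and the minimax exponent are incompatible, although any two of them can be achieved.

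Section 2 gives definitions and tools, and reviews earlier work. Section 3 constructs two convex Bayes rules that track the greedy algorithm. Section 4 derives their rates and proves the matching lower bound; the main result is Theorem 11. Section 5 describes the limits of the analysis. Two technical proofs are deferred to the appendix.

## 2. Background and Preliminary Results

We fix inputs $x_1,\dots,x_m$, identify a function with the vector of its values, and write $|\cdot|$ for the Euclidean norm. The base class $\mathcal H\subset[-1,1]^m$ is closed under negation, and $\mathrm{CO}(\mathcal H)$ is its closed convex hull. We observe
$$Y=f+\xi .$$
Unless stated otherwise $\xi$ is standard normal, so that the squared loss corresponds to the likelihood. The risk of an estimator is $R(\hat f,f)=\mathbf E|\hat f(Y)-f|^2/m$. Admissibility refers to this risk on the parameter space $\mathbb R^m$.

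We write $\phi$ for the standard normal density in any dimension. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Throughout, $m$ exceeds a sufficiently large constant.

### 2.1 Convex Rules and Bayes Rules

**Definition 1** *An estimator is a* convex rule *if, for some proper closed convex function $\Omega:\mathbb R^m\to(-\infty,\infty]$,*
$$\hat f(y)=\operatorname*{argmin}_{g}\left\{\tfrac12|y-g|^2+\Omega(g)\right\}\quad\text{for all }y .$$
*It is a* Bayes rule *if there is a nonzero measure $\Pi$ whose* evidence *$p(y)=\int\phi(y-\theta)\Pi(d\theta)$ is finite everywhere, and $\hat f(y)$ is the mean of the posterior $\Pi(d\theta|y)=\phi(y-\theta)\Pi(d\theta)/p(y)$. It is a* convex Bayes rule *if it is both.*

The penalty and the prior may depend arbitrarily on the inputs, the base class and the radius $\beta$ introduced below.

Run with the squared loss, the greedy algorithm of Mannor et al. (2003) converges to the projection $P_Ky$ of $y$ onto $K=\beta\mathrm{CO}(\mathcal H)$ (Zhang, 2003). This is a convex rule. Suppose that $\mathcal H$ has at most $2N$ elements, $N\ge2$, and put
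$$\rho=\beta\sqrt{(\log N)/m}.$$
The Gaussian maximal inequality gives
$$\mathbf E\max_{g\in K}\langle\xi,g\rangle\le 2m\rho . \tag{1}$$
For $f\in K$ we have $|P_KY-f|^2\le\langle\xi,P_KY-f\rangle$, so the risk of the projection is at most $2\rho$. For large $N$ this is the minimax order in the worst case over base classes (see Juditsky and Nemirovski, 2000, Tsybakov, 2003). The Bayes rule of a least favorable prior on $K$ is minimax (Wald, 1950), and so its risk is also at most $2\rho$.

For a Bayes rule let $\psi(y)=\log p(y)+|y|^2/2$. Differentiation gives
$$\hat f=\nabla\psi,\qquad \nabla^2\psi(y)=\mathrm{Cov}(\theta\,|\,y). \tag{2}$$
We also consider the risk of a draw from the posterior,
$$\bar R(\Pi,f)=\frac1m\mathbf E\int|\theta-f|^2\,\Pi(d\theta|Y)=R(\hat f,f)+\frac1m\mathbf E\langle\xi,\hat f(Y)\rangle . \tag{3}$$
For the Lipschitz rules considered here, the second equality follows from (2) by Gaussian integration by parts.

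The next criterion is known (Moreau, 1965, Gribonval, 2011).

**Lemma 2** *A Bayes rule is a convex rule if and only if its evidence is log-concave. In that case it is 1-Lipschitz.*

**Proof** Convex rules are proximal maps, and hence are 1-Lipschitz. By (2), a Bayes rule is 1-Lipschitz exactly when $\nabla^2\psi\preceq I$, that is, when $\log p$ is concave. Conversely, if $0\preceq\nabla^2\psi\preceq I$, then $\Omega=\psi^*-|\cdot|^2/2$ is convex, where $\psi^*$ is the convex conjugate. Since $\nabla\psi(y)$ maximizes $\langle y,g\rangle-\psi^*(g)$, it minimizes $\frac12|y-g|^2+\Omega(g)$. ∎

### 2.2 Some Technical Tools

We use five classical facts.

1. Marginals and convolutions of log-concave measures are log-concave (Prékopa, 1973).
2. For compact convex $K$ (McMullen, 1991, Vitale, 1996),
$$\int\max_{g\in K}\phi(z-g)\,dz\le\exp\Big(\mathbf E\max_{g\in K}\langle\xi,g\rangle\Big).\tag{4}$$
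3. Every admissible estimator agrees almost everywhere with a Bayes rule in the sense of Definition 1 (Brown, 1971). Conversely, the Bayes rule of a probability measure is admissible, being the unique minimizer of a finite Bayes risk.
4. For a Poisson process $\mathcal X$ with intensity $\mu$, the Mecke formula states that $\mathbf E\sum_{z\in\mathcal X}k(z,\mathcal X)=\int\mathbf E\,k(z,\mathcal X\cup\{z\})\,\mu(dz)$ for $k\ge0$ (Last and Penrose, 2017).
5. Half-spaces cut at most $(n+1)^{m+1}$ subsets out of $n$ points in $\mathbb R^m$, by Sauer's lemma.

### 2.3 Related Results

Gribonval (2011) showed that a posterior mean under Gaussian noise is always a penalized least squares fit, with a penalty that need not be convex. Chatterjee (2014) and Chen et al. (2017) proved that convexly constrained and convexly penalized least squares are admissible up to a universal constant. Neither line of work determines the rate that is compatible with convexity and exact admissibility.

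Log-concave priors are the obvious source of convex Bayes rules. Castillo et al. (2015) showed that the posterior under a Laplace prior contracts more slowly than its mode. Dalalyan et al. (2018) recovered the behavior of the Lasso by lowering the temperature, after which the estimator is no longer the posterior mean under that prior. Agapiou and Wang (2024) and Dolera et al. (2024) identified ranges of smoothness in which Laplace series priors do and do not attain minimax rates. These results concern particular priors, whereas our lower bound holds for all priors with a Lipschitz posterior mean. Measures whose exponential tilts have uniformly bounded covariance were studied by Eldan and Shamir (2022) in connection with concentration.

Log-concavity obtained by adding Gaussian variables has also been used for sampling. Montanari and Wu (2024) use it for sparse regression when the sample size is proportional to the dimension. McDonald and Barron (2024) use it for heavily overparameterized neural networks, and report that their condition could not be combined with their risk bounds. To our knowledge, no prior was known to combine log-concave evidence with a nearly minimax rate over the convex hull of an arbitrary dictionary of polynomial size.

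Several ingredients of our constructions are borrowed. The integral in (4) is the Wills functional, which Mourtada (2023) related to sequential prediction. Poisson mixtures of base functions were used as priors by Wolpert et al. (2011). Proving convexity by a maximum principle is a standard technique for local parabolic equations (Korevaar, 1983), although the equation that arises here is nonlocal. We also use nested random samples, as in computational geometry (Haussler and Welzl, 1987), and Maurey's sampling argument (Pisier, 1981).

## 3. Convex Bayes Rules that Track the Greedy Algorithm

We give two constructions. The first is simple, and turns out to be optimal for very large base classes. The second is needed for smaller ones.

### 3.1 A Log-Concave Prior

Let $\mathcal H$ have at most $2N$ elements, and let $d_K$ denote the distance to $K=\beta\mathrm{CO}(\mathcal H)$.

**Theorem 3** *For $0<\sigma\le1$, the prior with density proportional to $\exp(-d_K(\theta)^2/2\sigma^2)$ gives a convex Bayes rule. For every $y$,*
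$$|\hat f(y)-P_Ky|\le\sigma^2d_K(y)+2\sqrt{m\rho/\sigma}.$$
*For $f\in K$ we have $R(\hat f,f)\le C(\rho/\sigma+\sigma^4)$ and $\bar R(\Pi,f)\le C(\rho/\sigma+\sigma^2)$.*

**Proof** The prior is log-concave, so its evidence is too. Completing the square and changing variables shows that
$$p(y)\propto\int\max_{g\in K}\left\{\exp\left(-\frac{|y-g|^2}{2(1+\sigma^2)}\right)\phi\left(z-\frac{g}{\sigma\sqrt{1+\sigma^2}}\right)\right\}dz .$$
Bound the integral from below by taking $g=P_Ky$. Bound it from above by maximizing the two factors separately and applying (4) and (1). After adding a constant to $\psi$, we obtain
$$\psi_0\le\psi\le\psi_0+\frac{2m\rho}{\sigma},\qquad \psi_0(y)=\frac{|y|^2}2-\frac{d_K(y)^2}{2(1+\sigma^2)}. \tag{5}$$
The function $\psi_0$ is convex, and its gradient $(P_Ky+\sigma^2y)/(1+\sigma^2)$ is 1-Lipschitz. With $v=\nabla\psi(y)-\nabla\psi_0(y)$,
$$\psi_0(y)+\langle\nabla\psi(y),v\rangle\le\psi(y+v)\le\psi_0(y)+\langle\nabla\psi_0(y),v\rangle+\frac{|v|^2}{2}+\frac{2m\rho}\sigma .$$
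Thus $|v|^2\le4m\rho/\sigma$, which proves the first inequality. The bound on $R$ follows since $d_K(Y)\le|\xi|$. Finally, convexity and (5) give
$$\mathbf E\langle\xi,\hat f(Y)\rangle\le\mathbf E[\psi(f+2\xi)-\psi(f+\xi)]\le\frac{2m\rho}\sigma+\mathbf E\langle\xi,\nabla\psi_0(f+2\xi)\rangle .$$
The last expectation is at most $2m\rho+2\sigma^2m$. Now use (3). ∎

### 3.2 A Poisson Prior

When $N$ is polynomial in $m$ and $\beta=1$, Theorem 3 gives a rate near $m^{-2/5}$, compared with $m^{-1/2}$ for the greedy algorithm. To close this gap we use a prior that is far from log-concave, but whose evidence is log-concave. We work in the following setting.

**Assumption 1** *We are given vectors $e_1,\dots,e_n\in\mathbb R^m$ with $|e_j|\le1$ and $\log n\le m$, a subspace $\mathcal L$ of dimension $J$, and a number $1\le\lambda\le m^2$.*

Let $\hat g(y)=\hat g_0+\sum_j\hat\alpha_je_j$, where $(\hat g_0,\hat\alpha)$ minimizes
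$$\frac12\Big|y-g_0-\sum_j\alpha_je_j\Big|^2+\lambda|\alpha|_1\qquad\text{over } g_0\in\mathcal L,\ \alpha\ge0 . \tag{6}$$
If $\mathcal L=\{0\}$ and the $e_j$ are the elements of $\mathcal H/\sqrt m$, then $\hat g$ is the limit of the greedy algorithm with $\beta$ selected by a linear penalty. Put
$$\Lambda=\log(mn),\qquad W=60\log m,\qquad d=\lceil2\sqrt{\log m}\,\rceil,\qquad\varepsilon=(32W)^{-d}. \tag{7}$$
Note that $1/\varepsilon=\exp(O(\sqrt{\log m}\,\log\log m))=m^{o(1)}$, whatever the value of $n$.

**Theorem 4** *Under Assumption 1 there is a probability measure $\Pi$ whose evidence is log-concave on all of $\mathbb R^m$, such that for every $y$ with $|y|\le m/2$,*
$$\int|\theta-\hat g(y)|^2\,\Pi(d\theta|y)\le C\left[J\log m+\frac{\Lambda}{\varepsilon}\big(1+|\hat\alpha|_1\big)\right].$$

The statement is deterministic, and it covers every label vector in $\{-1,1\}^m$.

The prior uses slightly different thresholds $c_j$ for different hypotheses. They ensure that hypotheses scoring far below the best one have negligible total weight, even when there are exponentially many of them.

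**Lemma 5** *There are numbers $c_j\in[\Lambda,13\Lambda]$ with the following property. For any $r\in\mathbb R^m$ and $r_0\in\mathbb R$, let $t_j=\langle r,e_j\rangle+r_0-c_j$ and $t^*=\max_jt_j$. Then for all real $s$,*
$$\sum_{j:\,t_j\le s}e^{t_j}\le m^4e^{(s+t^*)/2}.$$

The proof is in the appendix. Under a law $\mathbb P_\lambda$, draw the following independently:

- a Poisson process of points $(j,a)\in\{1,\dots,n\}\times[1,2]$ with intensity $e^{-(c_j+\varepsilon\lambda)a}\,da$;
- a vector $U_1\in\mathbb R^m$ with density proportional to $\exp(-m^2|u|)$;
- a centered Gaussian vector $U_2\in\mathcal L$ with variance $m^4$ in each direction of $\mathcal L$.

Set $U=U_1+U_2$ and, summing over the points of the process,
$$S=\varepsilon\sum a\,e_j,\qquad T=\varepsilon\sum a .$$
Thus $S$ is a sum of small steps along dictionary elements, and $T\ge|S|$ is their total size. The total intensity of the process is at most 1.

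**Lemma 6** *Let $P(y,\tau)$ be the density of the sum of $(U+S,T)$ and an independent standard normal vector in $\mathbb R^{m+1}$. Then $\nabla^2\log P(y,\tau)\preceq m^{-6}I$ for all $y\in\mathbb R^m$ and $\tau\le m^2$.*

This is the main step, and it too is proved in the appendix. The idea is to treat $\tau$ as time. The Mecke formula gives an evolution equation for the Hessian, with a favorable term evaluated at the end of each step and an unfavorable term integrated along the step. Since the steps are short and their lengths vary, analyticity allows the first term to control the second.

**Proof (of Theorem 4)** Let $\gamma=m^{-6}$. By Lemma 6 and Prékopa's theorem,
$$Q(y)=\int_{-\infty}^{m^2}P(y,\tau)\,e^{-\gamma(|y|^2+\tau^2)/2}\,d\tau$$
is log-concave. Define
$$\theta=\frac{U+S}{\sqrt{1+\gamma}},\qquad\chi=e^{-\gamma|\theta|^2/2}\int_{-\infty}^{m^2}\phi(\tau-T)\,e^{-\gamma\tau^2/2}\,d\tau\in(0,1].$$
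Expanding the squares gives $Q(y/\sqrt{1+\gamma})=\mathbb E_\lambda[\chi\,\phi(y-\theta)]$. Let $\Pi$ be the law of $\theta$ under the probability measure proportional to $\chi\,d\mathbb P_\lambda$. Its evidence is log-concave.

Now fix $|y|\le m/2$, and write $r=y-\hat g$ and $A=|\hat\alpha|_1$. Comparison with zero in (6) gives $|r|\le m/2$ and $A\le m^2/8$. Hence $|\hat g|\le m$ and $|\hat g_0|\le m^2$. The optimality conditions say that $r\perp\mathcal L$ and $\langle r,e_j\rangle\le\lambda$, with equality when $\hat\alpha_j>0$.

Since $d\mathbb P_\lambda\propto e^{-\lambda T}d\mathbb P_0$, the posterior is the law of $\theta$ under
$$Z^{-1}\chi\exp\left(-\tfrac12|\theta-\hat g|^2-D\right)d\mathbb P_0,\qquad D=\lambda T-\langle r,\theta\rangle,$$
where $Z$ is the normalizing constant. The optimality conditions give $D\ge-m|U_1|$. The variable $|U_1|$ has a gamma law, with $\mathbb Ee^{m|U_1|}=(1-1/m)^{-m}\le4$. By Jensen's inequality,
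$$\frac12\int|\theta-\hat g|^2\,\Pi(d\theta|y)\le\log\int e^{|\theta-\hat g|^2/2}\,\Pi(d\theta|y)\le\log\frac4Z. \tag{8}$$

It remains to bound $Z$ from below. Let $k=\lceil A/\varepsilon\rceil\le m^3$. Draw $k$ independent vectors, each equal to $\varepsilon e_j$ with probability $\hat\alpha_j/(k\varepsilon)$ and to zero otherwise. Their sum has mean $\sum\hat\alpha_je_j$ and total variance at most $k\varepsilon^2\le1+A$. So there is a list of at most $k$ indices $j_i$ in the support of $\hat\alpha$ such that
$$\Big|\varepsilon\sum_ie_{j_i}-\sum_j\hat\alpha_je_j\Big|^2\le1+A .$$
Consider the event that the process consists of exactly these indices, with all lengths $a$ in $[1,1+m^{-2}]$, and that $|U_1|\le2/m$ and $|U_2-\hat g_0|\le1$. Its $\mathbb P_0$-probability is at least
$$\frac{e^{-1}(m^{-2}e^{-26\Lambda})^k}{k!}\cdot\frac12\cdot e^{-2}m^{-3J}\ \ge\ e^{-C(1+k\Lambda+J\log m)} .$$
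On this event $T\le m^2/2$ and $|\theta-\hat g|\le4+\sqrt{1+A}$, so that $\chi\ge1/4$. Moreover $\langle r,S\rangle=\lambda T$, so $D\le\gamma\lambda T+1\le2$. Therefore $-\log Z\le C(1+A+k\Lambda+J\log m)$, and (8) completes the proof. ∎

## 4. Rates of Convergence and Adaptivity

We first convert Theorem 4 into risk bounds. We then show that no convex Bayes rule does substantially better than the two constructions of Section 3.

### 4.1 Adaptivity and Classification Error Bounds

In this subsection the $\xi_i$ need only be independent and centered, with $\mathbf Ee^{s\xi_i}\le e^{s^2/2}$ for all $s$, and $\bar R$ is given by the first expression in (3). This includes labels $Y_i\in\{-1,1\}$ with means $f_i$.

**Theorem 7** *Take $\lambda=\Lambda/\varepsilon$ in Theorem 4. Then for every $f$ with $|f|\le m/4$,*
$$R(\hat f,f)\le\bar R(\Pi,f)\le\frac Cm\inf_{g_0\in\mathcal L,\,\alpha\ge0}\left[\Big|f-g_0-\sum_j\alpha_je_j\Big|^2+J\log m+\frac\Lambda\varepsilon(1+|\alpha|_1)\right].$$

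**Proof** The first inequality is Jensen's. Let $\xi_{\mathcal L}$ be the projection of $\xi$ onto $\mathcal L$, so that $\mathbf E|\xi_{\mathcal L}|^2\le J$. By sub-Gaussian tail bounds, with probability at least $1-m^{-8}$ we have
$$|Y|\le m/2,\qquad\max_j|\langle\xi-\xi_{\mathcal L},e_j\rangle|\le\lambda/2 .$$
On this event, comparison with $g=g_0+\sum\alpha_je_j$ in (6) gives
$$\tfrac12|\hat g-f|^2+\lambda|\hat\alpha|_1\le\tfrac12|g-f|^2+\lambda|\alpha|_1+|\xi_{\mathcal L}|\,|\hat g-g|+\tfrac\lambda2(|\hat\alpha|_1+|\alpha|_1).$$
Hence $|\hat g-f|^2+2\lambda|\hat\alpha|_1\le3|g-f|^2+6\lambda|\alpha|_1+8|\xi_{\mathcal L}|^2$. Combining this with Theorem 4 bounds the contribution of the event.

On the complement we use that $\hat f$ is 1-Lipschitz and that the posterior covariance is at most $I$:
$$\int|\theta-f|^2\,\Pi(d\theta|Y)\le m+\big(|\hat f(0)|+|Y|+|f|\big)^2 .$$
Theorem 4 gives $|\hat f(0)|\le Cm$, so the right-hand side has second moment $O(m^4)$. By the Cauchy–Schwarz inequality, the complement contributes $O(m^{-2})$. ∎

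We now turn to base classes of the type studied by Mannor et al. (2003), which include VC classes.

**Assumption 2** *For each $0<\eta\le1$, the class $\mathcal H$ contains an $\eta\sqrt m$-net with at most $C_0\eta^{-V}$ elements.*

**Corollary 8** *Under Assumption 2 there is a convex Bayes rule, with a proper prior, such that for all $f\in[-1,1]^m$,*
$$R(\hat f,f)\le C\inf_{1\le\beta\le m}\left[\inf_{g\in\beta\mathrm{CO}(\mathcal H)}\frac{|f-g|^2}m+\frac{\beta\log m}{\varepsilon}\,m^{-\frac{V+2}{2V+2}}\right].$$
*Here $C$ and the required size of $m$ depend only on $C_0$ and $V$.*

**Proof** Let $\eta=m^{-1/(2V+2)}$, and let $\mathcal L$ be the span of an $\eta\sqrt m$-net. Then $J\le C_0m^{V/(2V+2)}$. Let $h_1,\dots,h_n$ be an $m^{-3/2}$-net with $n\le C_0m^{2V}$. Put $e_j=(h_j-\bar h_j)/(\eta\sqrt m)$, where $\bar h_j$ is the nearest element of the first net. Every $g\in\beta\mathrm{CO}(\mathcal H)$ is within distance 1 of some $g_0+\sum\alpha_je_j$ with $g_0\in\mathcal L$ and $|\alpha|_1\le\beta\eta\sqrt m=\beta m^{V/(2V+2)}$. Apply Theorem 7. ∎

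The prior does not involve $\beta$, so the rule adapts to it. With binary labels, the excess classification error of $\operatorname{sgn}\hat f$, averaged over the inputs, is
$$\frac1m\sum_i|f_i|\,I[\operatorname{sgn}\hat f_i\ne\operatorname{sgn}f_i]\le\frac{|\hat f-f|}{\sqrt m}.$$
If $f\in\beta\mathrm{CO}(\mathcal H)$ for a fixed unknown $\beta$, its expectation is therefore at most $m^{-(V+2)/(4V+4)+o(1)}$. This is the exponent that Mannor et al. (2003) obtained for the greedy algorithm.

The exponent in Corollary 8 is optimal under Assumption 2. For $m$ a power of two, take $n=\lfloor m^{V/(2V+2)}\rfloor$ orthogonal sign vectors scaled by $n^{-1/V}$, together with their negatives and zero. Assumption 2 holds with $C_0=3$. The convex hull contains an $n$-dimensional cube of side 2, on which every estimator has maximal Gaussian risk at least $cn/m$.

### 4.2 A Lower Bound for All Priors

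We return to Gaussian errors. Let $h_1,\dots,h_N$ be independent and uniform on $\{-1,1\}^m$, and let $\mathcal H=\{\pm h_j\}$. These are decision stumps on $N$ independent binary features. Given $\mathcal H$, let $e$ be uniform on the list $\pm h_j/\sqrt m$. Let $e'$ be uniform on the whole cube $\{-1,1\}^m/\sqrt m$.

**Lemma 9** *If $N\ge m^8$, then with probability at least $1-e^{-m}$ over $\mathcal H$, every union $\mathcal U$ of at most $\sqrt N$ half-spaces satisfies*
$$\mathbf P\{e\in\mathcal U\}\le\mathbf P\{e'\in\mathcal U\}+1/m. \tag{9}$$

**Proof** Such unions cut at most $\exp(m^2\sqrt N)$ subsets out of the cube. For each of them, (9) fails with probability at most $\exp(-2N/m^2)$, by Hoeffding's inequality. The claim follows since $m^2\sqrt N\le N/m^2$. ∎

The next proof shows that a Lipschitz Bayes rule which responds to a base hypothesis must put appreciable posterior mass in its direction before the signal is added. The number of posterior draws needed to see this mass is too small to distinguish $e$ from $e'$. The rule must then respond to pure noise as well.

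**Lemma 10** *For each $\kappa\ge1$ there is $c_1\in(0,1/2)$ such that the following holds for $m\ge m_0(\kappa)$. Suppose that $N\ge m^8$, $\beta\ge1$, $\rho\le1$, and that $\mathcal H$ satisfies (9). For a $\kappa$-Lipschitz Bayes rule, put*
$$R^*=\sup_{f\in K}R(\hat f,f),\qquad D^*=\sup_{f\in K}\frac1m\mathbf E\langle\xi,\hat f(f+\xi)\rangle .$$
*Then for every $s$ with $1\le s\le c_1\min\{\sqrt{\log N},\rho^{-1/2}\}$,*
$$R^*\ge\rho s/8\qquad\text{or}\qquad D^*\ge c_1/s^2 .$$

**Proof** Write $\ell=\log N$, $t=s\sqrt\ell$ and $u=\ell/(5t)$. If $c_1$ is small enough in terms of $\kappa$, then
$$4\sqrt\kappa\le u\le t/4,\qquad t^4\le c_1^4m\ell,\qquad t\le\sqrt m .$$
Assume that $R^*<\rho s/8$. With $k=\lfloor\beta\sqrt m/t\rfloor$, this implies $mR^*\le kt^2/4$.

*Step 1: the rule responds to base hypotheses.* Let $f=t(e^{(1)}+\dots+e^{(k)})\in K$, where the $e^{(i)}$ are independent copies of $e$. Since $\mathbf E|f|^2=kt^2$, the Cauchy–Schwarz inequality gives $\mathbf E\langle\hat f(Y),f\rangle\ge kt^2/2$. By exchangeability, $\mathbf E\langle\hat f(Y),e^{(1)}\rangle\ge t/2$.

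Write $e=e^{(1)}$ and $Y'=Y-te$. The vector $Y'$ is independent of $e$, and $\mathbf Ee=0$. Thus
$$\Delta=\langle\hat f(Y'+te)-\hat f(Y'),e\rangle$$
has mean at least $t/2$. As $\Delta\le\kappa t$, it follows that $\mathbf P\{\Delta\ge t/4\}\ge1/(4\kappa)$.

*Step 2: a response requires posterior mass.* Given $Y'=y$, let $\nu$ be the posterior law of $Z=\theta-\hat f(y)$. Define $q(v)=\nu\{\langle v,Z\rangle\ge u/2\}$ and
$$\Psi(v)=\log\int e^{\langle v,Z\rangle}d\nu=\psi(y+v)-\psi(y)-\langle\nabla\psi(y),v\rangle\ge0 .$$
Suppose that $\Delta\ge t/4$. The derivative of $b\mapsto\Psi(be)$ moves continuously from $0$ to $\Delta$ on $[0,t]$, so it equals $u$ at some $b\le t$.

Under the tilted law $d\nu_b=e^{b\langle e,Z\rangle-\Psi(be)}d\nu$, the variable $\langle e,Z\rangle$ has mean $u$. By (2) its variance is at most $\kappa$. Chebyshev's inequality places it in $[u/2,3u/2]$ with probability at least $3/4$. On that event $d\nu/d\nu_b\ge e^{-3tu/2}$. Hence
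$$q(e)\ge\tfrac34e^{-3tu/2}\ge e^{-2tu}=N^{-2/5}.$$

*Step 3: the same holds for fresh directions.* Draw $M=\lceil3N^{2/5}\rceil\le\sqrt N$ independent vectors $Z_i$ from $\nu$. Let $\mathcal U$ be the union of the half-spaces $\{v:\langle v,Z_i\rangle\ge u/2\}$. A point $v$ belongs to $\mathcal U$ with probability $1-(1-q(v))^M$. Averaging (9) over the $Z_i$ and $Y'$ gives
$$\frac{1-e^{-3}}{4\kappa}\le\mathbf P\{q(e')\ge N^{-3/5}\}+MN^{-3/5}+\frac1m .$$
So $q(e')\ge N^{-3/5}$ with probability at least $1/(5\kappa)$. On this event $\Psi(8te')\ge4tu-3\ell/5=\ell/5$. Since $\Psi\ge0$ and $\mathbf Ee'=0$,
$$\mathbf E\psi(Y'+8te')-\mathbf E\psi(Y')\ge\frac{\ell}{25\kappa}. \tag{10}$$

*Step 4: fresh directions act as extra noise.* For an independent standard normal vector $\xi'$ we may write $e'=\sqrt{\pi/(2m)}\;\mathbf E[\xi'\,|\operatorname{sgn}\xi']$. Also $Y'=f'+\xi$, where $f'\in K$ is independent of $\xi$. By convexity of $\psi$,
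$$\mathbf E\psi(Y'+8te')\le\mathbf E\psi\big(f'+(1+\zeta)\xi\big),\qquad\zeta=\sqrt{1+32\pi t^2/m}-1\le51t^2/m .$$
As $\nabla\psi$ is $\kappa$-Lipschitz, the left-hand side of (10) is at most
$$\zeta mD^*+\kappa\zeta^2m/2\le51s^2\ell D^*+1301\kappa c_1^4\ell .$$
For small $c_1$ this gives $D^*\ge1/(2550\kappa s^2)\ge c_1/s^2$. ∎

### 4.3 The Optimal Rate

**Theorem 11** *For each $\kappa\ge1$ there are $c,c_0>0$ and $m_0$ such that the following holds when $m\ge m_0$, $N\ge m^8$, $\beta\ge1$ and $\rho=\beta\sqrt{(\log N)/m}\le c_0$. All suprema are over $f\in\beta\mathrm{CO}(\mathcal H)$, and $\varepsilon^{-1}=m^{o(1)}$ is given by (7).*

*(a) For every base class with at most $2N$ elements, some convex Bayes rule with a proper prior satisfies*
$$\sup_fR(\hat f,f)\le C\min\left\{\varepsilon^{-1}\rho\sqrt{\log N},\ \rho^{4/5}\right\}.$$
*A possibly different such rule satisfies $\sup_f\bar R(\Pi,f)\le C\min\{\varepsilon^{-1}\rho\sqrt{\log N},\ \rho^{2/3}\}$.*

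*(b) For the base class of Section 4.2, with probability at least $1-e^{-m}$, every $\kappa$-Lipschitz Bayes rule, and in particular every convex Bayes rule, satisfies*
$$\sup_fR(\hat f,f)\ge c\min\left\{\rho\sqrt{\log N},\ \rho^{4/5}\right\},\qquad\sup_f\bar R(\Pi,f)\ge c\min\left\{\rho\sqrt{\log N},\ \rho^{2/3}\right\}.$$
*If its prior is supported on $\beta\mathrm{CO}(\mathcal H)$, then $\sup_fR(\hat f,f)\ge c\min\{\rho\sqrt{\log N},\ \rho^{1/2}\}$.*

**Proof** (a) For small $c_0$ we have $\log(2N)\le m$ and $|f|\le\beta\sqrt m\le m/4$. Apply Theorem 7 with $\mathcal L=\{0\}$ and the dictionary $\mathcal H/\sqrt m$. Every $f\in K$ has a representation with $|\alpha|_1\le\beta\sqrt m$, so both risks are at most
$$\frac{C\beta\log N}{\varepsilon\sqrt m}=C\varepsilon^{-1}\rho\sqrt{\log N}.$$
The other terms come from Theorem 3, with $\sigma=\rho^{1/5}$ and $\sigma=\rho^{1/3}$ respectively.

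(b) On the event of Lemma 9, apply Lemma 10 with $s=c_1\min\{\sqrt{\log N},\rho^{-b}\}$ for $b=1/5$, $1/3$ and $1/2$. These values are at least 1 when $m$ is large and $c_0$ is small. In each case the first alternative of the lemma gives the required bound. The second alternative gives $D^*\ge\rho^{2b}/c_1>2\rho^{2b}$, which we treat as follows.

- For $b=1/5$, the Cauchy–Schwarz inequality gives $R^*\ge(D^*)^2\ge\rho^{4/5}$.
- For $b=1/3$, identity (3) gives $\sup_f\bar R\ge D^*\ge\rho^{2/3}$.
- For $b=1/2$ and a prior on $K$, the rule takes values in $K$. Then $D^*\le2\rho$ by (1), so this alternative cannot occur. ∎

**Corollary 12** *On the event in Theorem 11(b), every convex rule is either inadmissible or has maximal risk at least $c\rho\min\{\sqrt{\log N},\rho^{-1/5}\}$ over $\beta\mathrm{CO}(\mathcal H)$.*

**Proof** By Brown's theorem an admissible convex rule agrees almost everywhere with a Bayes rule. Both are continuous, so they agree everywhere, and Theorem 11(b) applies. ∎

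The limit of the greedy algorithm has risk at most $2\rho$. The ratio in Corollary 12 therefore diverges whenever $m\to\infty$ and $\rho\to0$, even if $N$ is polynomial in $m$. Setting $\beta=1$ and $\log N=m^a$ in Theorem 11 gives the table in Section 1.

## 5. Discussion

For base classes of moderate size, a convex procedure close to the boosting fit is exactly Bayes, and hence admissible, and it retains the optimal exponent and the adaptivity of boosting. For large base classes the two approaches separate. Boosting attains the minimax rate and is 1-Lipschitz in the data, whereas Bayes rules that attain this rate must have unbounded Lipschitz constants.

The analysis has several limits. The two sides of Theorem 11 agree up to constants when $\rho^{4/5}$ is the smaller term, but otherwise only up to a factor $m^{o(1)}$. Risk is measured at the design points. The lower bound concerns squared error under Gaussian noise and does not imply a separation in classification error. With binary labels, our upper bounds use the Gaussian likelihood as a working model. Finally, the penalty arising from Theorem 4 is defined through its prior, and we give no efficient method for evaluating it. It remains open whether a convex Bayes rule with that guarantee can be computed using polynomially many calls to a weak learner.

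## Appendix A

### Proof of Lemma 5

Identify a half-space with the set of indices $j$ for which it contains $e_j$, and put $D=8\log(4(n+1)^{m+1})=O(m^2)$. Every index set $I$ has a subset $I'$ such that $|I'|\le\frac34|I|$ and
$$|I\cap H|\le4|I'\cap H|+D\quad\text{for every half-space }H .$$
To see this, keep each index with probability $1/2$. The first condition fails with probability at most $2/3$, by Markov's inequality. The second fails with probability at most $(n+1)^{m+1}e^{-D/8}=1/4$, by Hoeffding's inequality and a union bound.

Iterating gives nested sets $\{1,\dots,n\}=I_0\supseteq I_1\supseteq\cdots$, with $I_k$ empty for $k>4\log n$. If $H$ misses $I_{k+i}$, then $|I_k\cap H|\le4^iD$. Let $k_j$ be the largest $k$ with $j\in I_k$, and set $c_j=13\Lambda-3k_j$.

Fix $z\ge0$ and a level $k$. The indices with $k_j=k$ and $t_j\ge t^*-z$ lie in
$$H=\{v:\langle r,v\rangle+r_0-13\Lambda+3k\ge t^*-z\}.$$
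An index in $H\cap I_{k+i}$ has score at least $t^*-z+3i$. So this intersection is empty for $i=\lfloor z/3\rfloor+1$. Summing over at most $5m$ levels, we obtain
$$\#\{j:t_j\ge t^*-z\}\le20mD\,4^{z/3}\le20mD\,e^{z/2}.$$
For $s\le t^*$, group the scores into the intervals $(s-i-1,s-i]$, $i\ge0$. The resulting geometric series gives
$$\sum_{t_j\le s}e^{t_j}\le100mD\,e^{(s+t^*)/2}\le m^4e^{(s+t^*)/2}.$$
The case $s>t^*$ follows from the case $s=t^*$. ∎

### Proof of Lemma 6

Write $B=m^2$, $x=(y,\tau)$, $X=(S,T)$ and $v_j=\varepsilon(e_j,1)$, so that $|v_j|^2\le2\varepsilon^2$. Let $F=-\log P$, $G=\nabla^2F$ and $G_{uu}=u^\top Gu$. Since $P$ is a Gaussian mixture, (2) gives $G\preceq I$. Define the nondecreasing function
$$\delta(\tau)=\sup\{-G_{uu}(y,\tau'):\ y\in\mathbb R^m,\ \tau'\le\tau,\ |u|\le1\}\ \ge0 .$$
We must show that $\delta(B)\le m^{-6}$.

*Step 1: preliminary bounds.* Let $p_0$ be the density of $U$ plus independent standard normal noise. It is log-concave, and $\log p_0$ is $B$-Lipschitz because of $U_1$. The function $F_0(x)=-\log(p_0(y)\phi(\tau))$ satisfies $0\preceq\nabla^2F_0\preceq I$, and $P(x)=\mathbb E_\lambda e^{-F_0(x-X)}$.

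Let $\mathbb E_x$ denote expectation under the density $e^{-F_0(x-X)}/P(x)$ relative to $\mathbb P_\lambda$. The process is empty with probability at least $1/e$, so this density is at most
$$\exp\big(1+(B+\tau)T-T^2/2\big).$$
Splitting at $T=12B$, and using that $T=0$ or $T\ge\varepsilon$, we obtain respectively
$$\mathbb E_xT\le13B\quad(\tau\le2B),\qquad\mathbb E_xT\le e^{(B+\tau)\varepsilon}\quad(\tau\le-2B). \tag{11}$$

Put $b_j(a)=\exp\big(-(c_j+\varepsilon\lambda)a+F(x)-F(x-av_j)\big)$. Differentiation of $P$ and the Mecke formula give
$$\tau-\partial_\tau F(x)=\mathbb E_xT=\varepsilon\sum_j\int_1^2a\,b_j(a)\,da. \tag{12}$$
For $\tau\le2B$ the Mecke formula also gives
$$\mathbb E_xT^2=\varepsilon\sum_j\int_1^2a\,b_j(a)\big(\varepsilon a+\mathbb E_{x-av_j}T\big)\,da\le14B\,\mathbb E_xT .$$
Now $G(x)=\mathbb E_x\nabla^2F_0(x-X)-\mathrm{Cov}_x(\nabla F_0(x-X))$. Since $\nabla F_0$ is 1-Lipschitz and $|X|^2\le2T^2$,
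$$G(x)\succeq-28B\,(\mathbb E_xT)\,I\qquad(\tau\le2B). \tag{13}$$
By (11) and (13), $G$ is bounded on $\{\tau\le2B\}$. Moreover $\delta(-2B)<m^{-10}$, and $\delta(\tau)\to0$ as $\tau\to-\infty$.

*Step 2: the evolution equation.* Differentiating (12) twice in a direction $u$ gives
$$\partial_\tau G_{uu}(x)=\varepsilon\sum_j\int_1^2a\,b_j(a)\left[G_{uu}(x-av_j)-G_{uu}(x)-\Delta_j(a)^2\right]da, \tag{14}$$
where $\Delta_j(a)=\int_0^au^\top G(x-sv_j)v_j\,ds$. By Step 1 the right-hand side is bounded uniformly over $\tau\le2B$, all $y$, and $|u|\le1$. Hence $\delta$ is continuous on $(-\infty,2B]$.

*Step 3: an approximate minimum.* Fix $\tau\le2B$ such that $\delta=\delta(\tau)\in(0,1]$, and let $0<\zeta<\delta/2$. Choose $y$ and a unit vector $u$ for which the infimum of $G_{uu}(y,\cdot)$ over $(-\infty,\tau]$ is at most $-\delta+\zeta$. Because $\delta(\cdot)$ vanishes at $-\infty$, the infimum is attained at some $\tau'$. At $x=(y,\tau')$ we have $\partial_\tau G_{uu}\le0$.

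For $s\ge0$ put
$$w_j(s)=G_{uu}(x-sv_j)+\delta\in[0,2],\qquad M_j=\max_{0\le s\le2}w_j(s).$$
Along this ray $0\preceq G+\delta I\preceq2I$. The Cauchy–Schwarz inequality for this matrix gives $|u^\top Gv_j|\le2\varepsilon\sqrt{w_j(s)}+\sqrt2\,\varepsilon\delta$. Therefore $\Delta_j(a)^2\le32\varepsilon^2M_j+16\varepsilon^2\delta^2$.

Let $\mathbb E^*$ denote expectation over $(j,a)$ with density proportional to $a\,b_j(a)$. Since $a\ge1$, the last coordinate of $x-av_j$ is at most $\tau-\varepsilon$. Together with (14), this yields
$$\delta(\tau)-\delta(\tau-\varepsilon)\le\mathbb E^*w_j(a)\le\zeta+32\varepsilon^2\,\mathbb E^*M_j+16\varepsilon^2\delta^2. \tag{15}$$
Letting $\zeta\to0$ shows that $\delta(\tau)-\delta(\tau-\varepsilon)\le80\varepsilon^2$ whenever $\tau\le2B$ and $\delta(\tau)\le1$. As $\delta$ is continuous and $80\varepsilon^2(1+1/\varepsilon)<1/2$, we conclude that
$$\tau\le B\ \text{ and }\ \delta(\tau)\le\tfrac12\quad\Longrightarrow\quad\delta(\tau+1)\le1. \tag{16}$$

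In Steps 4 and 5 we assume that $\tau\le B$ and $m^{-10}\le\delta(\tau)\le1/2$, and improve (15).

*Step 4: values on a short interval control $M_j$.* Let $\Theta$ have the conditional law of $(U+S,T)$ given the noisy observation $x$, centered to have mean zero. Tilting this law by $e^{\langle v,\Theta\rangle}$ gives covariance $I-G(x+v)$. By (16), this is at most $2I$ for $|v|\le1$. Hence $\mathbb Ee^{\langle v,\Theta\rangle}\le e^{|v|^2}$ for $|v|\le1$.

For a unit vector $v$ and complex $|z|\le1/4$, it follows that
$$\big|\mathbb Ee^{z\langle v,\Theta\rangle}-1\big|\le2\,\mathbb E\big[\cosh(|z|\langle v,\Theta\rangle)-1\big]\le2(e^{1/16}-1)<\tfrac12 .$$
By the Cauchy–Schwarz inequality, $|\mathbb E\langle u,\Theta\rangle^ie^{z\langle v,\Theta\rangle}|\le C$ for $i=1,2$. So the tilted variance of $\langle u,\Theta\rangle$ is analytic and bounded by an absolute constant on this disc. In particular, $w_j$ extends analytically to $|s|\le1/(6\varepsilon)$ with $|w_j|\le C$. By Cauchy's estimates, its Taylor polynomial $\pi_j$ of degree $d$ satisfies
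$$\max_{[0,2]}|w_j-\pi_j|\le C(12\varepsilon)^{d+1}\le W^{-d^2}\le m^{-12}.$$

Let $I\subset[0,2]$ be an interval of length $1/W$, and expand $\pi_j$ in the Legendre polynomials of $I$, normalized to have maximum modulus 1 on $I$. The $i$th coefficient is at most $(2i+1)W\int_I|\pi_j|$ in modulus, and the $i$th polynomial is at most $(8W)^i$ in modulus on $[0,2]$. Since $(d+1)^2(8W)^d\le(32W)^d=1/\varepsilon$ and $w_j\ge0$,
$$M_j\le\frac1\varepsilon\left(W\int_Iw_j+2m^{-12}\right). \tag{17}$$

*Step 5: the step lengths are spread out.* Let $t_j=\langle\nabla F(x),v_j\rangle-\varepsilon\lambda-c_j$. These scores have the form required by Lemma 5. Taylor's theorem gives $|\log b_j(a)-t_ja|\le4\varepsilon^2$, so
$$\tfrac12e^{t_ja}\le a\,b_j(a)\le4e^{t_ja}\qquad(1\le a\le2). \tag{18}$$
By (11), (12) and (18), $t^*\le\log(26B/\varepsilon)\le3\log m$. Since $G_{uu}(x)\le-\delta/2$, inequality (13) gives $\mathbb E_xT\ge m^{-12}/56$. By Lemma 5, the event $\{t_j<-W\}$ therefore has probability at most
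$$56m^{12}\cdot4\varepsilon\cdot m^4e^{(t^*-W)/2}\le m^{-12}$$
under $\mathbb E^*$.

For each remaining $j$ we have $|t_j|\le W$. Let $I$ be the interval of length $1/W$ at the end of $[1,2]$ where $e^{t_ja}$ is largest. By (18), the conditional density of $a$ given $j$ is at least $1/(8e)>1/22$ on $I$. Using (17) for these $j$, and $M_j\le2$ for the others, we get
$$\mathbb E^*M_j\le\frac1\varepsilon\left(22W\,\mathbb E^*w_j(a)+4m^{-12}\right).$$
Substitute this in (15). Since $704W\varepsilon\le1/2$, the multiple of $\mathbb E^*w_j(a)$ on the right can be absorbed. Letting $\zeta\to0$ gives
$$\delta(\tau)-\delta(\tau-\varepsilon)\le m^{-12}+\delta(\tau)^2. \tag{19}$$

*Step 6: conclusion.* Suppose that $\delta(B)>m^{-6}$. By continuity, $\delta(\tau_1)=m^{-6}$ for some $\tau_1\le B$. Move down from $\tau_1$ in steps of $\varepsilon$ until $\delta$ falls below $m^{-10}$. By Step 1 this takes at most $3B/\varepsilon+1\le m^3$ steps. By (19), each step lowers $\delta$ by at most $2m^{-12}$. Hence $m^{-6}\le m^{-10}+2m^{-9}$, a contradiction. ∎
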